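# The Exact Threshold for Linear Convergence in Minimax Problems with Coupled Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax problems with a smooth strongly-convex-strongly-concave objective of condition number $\kappa>1$, optional convex regularizers, and linearly independent coupling equations $Ax+By+c=0$. One integer $r$ governs the cost of computing a KKT point. It counts the generalized singular values of $(A,B)$ in an explicit interval, and we assume that none is an endpoint. Without regularizers the interval is $(t,1/t)$, where $t=\kappa-\sqrt{\kappa^2-1}$. If $r=0$, the KKT point exists and is unique, and a variance-reduced method converges to it at a global, dimension-free linear rate. If $r\ge1$ and a KKT point exists in the unit ball, the randomized query complexity of an $\varepsilon$-KKT point is $\Theta(\varepsilon^{-r})$. A multiplier error bound with a sufficiently large constant $K\le1/\varepsilon$ changes this to $\Theta(K^r\log(1/\varepsilon)/\log K)$. The constants in these two estimates depend on $A$, $B$ and $\kappa$. The lower bounds allow exact implicit proximal steps.

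**Keywords:** minimax problem; coupled linear constraints; linear convergence; error bound; query complexity

## 1. Introduction

### 1.1. Problem setting

Consider
$$
\min_{x\in\mathbb R^n}\ \max_{y\in\mathbb R^m:\ Ax+By+c=0}\ \varphi(x)+\Phi(x,y)-\psi(y),\qquad \Phi=\frac1N\sum_{i=1}^N\Phi_i. \tag{1.1}
$$
Each $\Phi_i$ is smooth and strongly-convex-strongly-concave, $\varphi$ and $\psi$ are convex, and there are $q$ equations. When $q=0$, standard methods converge linearly. We determine for which matrices $A,B$ this remains possible, and what the problem costs for the other matrices.

Our main target is a KKT point. Such a point is a generalized Nash equilibrium: neither player gains from a feasible unilateral move. It need not solve the ordered problem (1.1), and we say explicitly when it does.

### 1.2. Applications

**1.2.1. Shared capacities.** Two players who split the capacity of each edge of a network are coupled by equations $x_e+y_e=p_e$. All generalized singular values then equal one, so $r=q$ for every $\kappa>1$. Good conditioning alone cannot make this coupling easy.

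**1.2.2. Linear regression.** In the saddle formulation of constrained regression [3, 12], the variable $y$ has no nonsmooth regularizer. Suppose that the penalty on $x$ contains a ridge term and that $AA^\top\prec t^2BB^\top$. Theorem 4.1 then gives linear convergence to the global solution, for any number of equations.

### 1.3. Related work

Tsaknakis, Hong and Zhang [9] proved that linearly coupled minimax problems are NP-hard even for strongly-convex-strongly-concave objectives. Dai, Wang and Zhang [3] obtained stationary points in $O(\varepsilon^{-2}\log\varepsilon^{-1})$ iterations. Bounds of that kind use a potential function that is bounded below, which we do not assume.

Our starting point is the paper of Zhu, Wang and Dai [12], which states global linear convergence of a stochastic implicit proximal point method for (1.1). It postulates a multiplier error bound along the iterates. It also imposes a saddle inequality jointly in $(x,\lambda)$, which forces $Ax+By^*+c=0$ for every $x\in\operatorname{dom}\varphi$. We drop that inequality and treat the error bound as an optional property of the problem.

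Su, Zhang and Zhao [8] obtain dimension-free linear convergence for uniformly nondegenerate functions, whose gradients are bi-Lipschitz. Their condition compares all pairs of points. The error bound studied here compares each point only with the solution, and Theorem 5.4 shows that it gives no dimension-free guarantee.

Several of our tools are known:

- the generalized singular value decomposition [6];
- the variance-reduced forward-backward-forward method [1];
- grid search over a few nonconvex directions [10];
- hidden local perturbations [5, 7];
- tridiagonal hard instances [4, 5, 11].

The new results are the classification of the coupling matrices and the matching bounds on its two sides.

### 1.4. Contributions

Let $r$ count the generalized singular values of $(A,B)$ in the following interval. We assume throughout that none is an endpoint.

| Regularizers allowed | Critical interval |
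|---|---|
| none | $(t,\,1/t)$ |
| $\varphi$ only | $(t,\,\infty)$ |
| $\psi$ only | $(0,\,1/t)$ |
| both | $(0,\,\infty)$ |

First, we prove that $r=0$ holds exactly when every instance has a unique KKT point. It also holds exactly when linear convergence is possible without an error bound (Corollary 5.3).

Second, for $r=0$ we need $O((N+\sqrt N/\gamma)\log(1/\varepsilon))$ expected component gradients, where $\gamma$ is the distance to the threshold (Theorem 4.1). For deterministic methods with $N=1$, $\kappa\ge2$ and no regularizers, the factor $1/\gamma$ is optimal in high dimension (Theorem 5.6).

Third, for every fixed pair $(A,B)$ with $r\ge1$, we determine the randomized query complexity up to constants, with and without the error bound (Theorems 4.2 and 5.2). Here a KKT point is assumed to exist in the unit ball.

Finally, we show that the hardness is not limited to degenerate KKT points (Theorem 5.4). When only $\varphi$ is allowed, the same threshold governs global solutions of (1.1) (Proposition 5.5).

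### 1.5. Organization

Section 2 defines the index $r$ and presents the stochastic method. Section 3 gives a search method for $r\ge1$. Section 4 analyzes both methods, and Section 5 proves the lower bounds.

### 1.6. Preliminaries

Write $u=(x,y)$, $C=[A\ B]$ and $R(u)=\varphi(x)+\psi(y)$. The matrix $J=\operatorname{diag}(I,-I)$ changes the sign of the maximizing variables. We use two standard facts.

- If a differentiable function $f$ is $\mu$-strongly-convex-strongly-concave, then $J\nabla f$ is $\mu$-strongly monotone.
- The sum of a Lipschitz strongly monotone map and a maximal monotone operator has exactly one zero.

Define
$$
\operatorname{res}(u,\lambda)=\operatorname{dist}\big(0,\ J(\nabla\Phi(u)+C^\top\lambda)+\partial R(u)\big)+\|Cu+c\|.
$$
A pair $(u,\lambda)$ is an *$\varepsilon$-KKT point* if $\operatorname{res}(u,\lambda)\le\varepsilon$, and a *KKT point* if the residual is zero. For each $\lambda$, let $u(\lambda)$ be the unique point at which the first term vanishes.

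## 2. The Coupling Index and the Stochastic Method

### 2.1. Assumption

**Assumption 2.1.**

- **(A1)** Each $\Phi_i$ has an $L$-Lipschitz gradient, is $\mu$-strongly convex in $x$, and is $\mu$-strongly concave in $y$. Moreover, $\kappa=L/\mu>1$.
- **(A2)** The functions $\varphi,\psi$ are proper, closed and convex, and $C$ has full row rank.

Rescale the objective and multiply the equations by $(CC^\top)^{-1/2}$. From now on,
$$L=1,\qquad \mu=1/\kappa,\qquad AA^\top+BB^\top=I.$$
The matrices $AA^\top$ and $BB^\top$ have a common orthonormal eigenbasis. Each of $A^\top$ and $B^\top$ maps it to an orthogonal family. After orthogonal changes of $x$, $y$ and $\lambda$, the equations therefore read
$$
a_jx_j+b_jy_j+c_j=0,\qquad a_j,b_j\ge0,\quad a_j^2+b_j^2=1,\quad j=1,\dots,q. \tag{2.1}
$$
Terms with zero coefficient are omitted, and different equations involve different coordinates. Coordinates that occur in no equation are called *free*. The numbers $\tau_j=a_j/b_j\in[0,\infty]$ are the generalized singular values of $(A,B)$.

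A *class* is specified by $A,B,\kappa$ and by declaring each regularizer either *absent* (zero) or *allowed* (arbitrary). It contains all instances of (1.1) with these data that satisfy Assumption 2.1.

**Definition 2.2.** Let $t=\kappa-\sqrt{\kappa^2-1}\in(0,1)$ and
$$
t_-=\begin{cases}t,&\psi\text{ absent},\\0,&\psi\text{ allowed},\end{cases}
\qquad
t_+=\begin{cases}1/t,&\varphi\text{ absent},\\\infty,&\varphi\text{ allowed}.\end{cases}
$$
Equation $j$ is *critical* if $t_-<\tau_j<t_+$. The *coupling index* $r$ is the number of critical equations.

We make one more standing assumption.

- **(A3)** No $\tau_j$ equals $t_-$ or $t_+$.

At the endpoints $0$ and $\infty$, (A3) says that any private equations of a regularized player have been included in that player's regularizer.

Let $\bar\tau$ be the maximum of $\min\{\tau_j,1/\tau_j\}$ over the noncritical equations, with $\bar\tau=0$ if there are none. Then
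$$\gamma:=t-\bar\tau\in(0,1).$$

The next assumption is used only where stated.

**Assumption 2.3** (with parameter $K\in[1,\infty]$). There is a KKT point with $\|(u^*,\lambda^*)\|\le1$. If $K<\infty$, then also
$$
\|\lambda-\lambda^*\|\le K\,\|Cu(\lambda)+c\|\qquad\text{for all }\lambda\in\mathbb R^q. \tag{2.2}
$$

The radius one is a choice of units. Inequality (2.2) is the error bound of [12], imposed at the points $u(\lambda)$.

### 2.2. Elimination of the noncritical equations

**Lemma 2.4.** Let $d=(d_x,d_y)=u-u'$ and $p=\nabla\Phi_i(u)-\nabla\Phi_i(u')$. Then
$$
t\|d_x\|^2-t^{-1}\|d_y\|^2\ \le\ \langle p,d\rangle\ \le\ t^{-1}\|d_x\|^2-t\|d_y\|^2 .
$$

*Proof.* We have $\|p\|\le\|d\|$ and $\langle p,Jd\rangle\ge\|d\|^2/\kappa$. Hence $\|p-\kappa Jd\|^2\le(\kappa^2-1)\|d\|^2$, and
$$|\langle p,d\rangle-\kappa\langle Jd,d\rangle|\le\sqrt{\kappa^2-1}\,\|d\|^2 .$$
Now use $\kappa-\sqrt{\kappa^2-1}=t$ and $\kappa+\sqrt{\kappa^2-1}=1/t$. ∎

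Solve each noncritical equation for the variable with the larger coefficient:
$$
y_j=-\tau_jx_j-c_j/b_j\quad(\tau_j<t_-),\qquad x_j=-y_j/\tau_j-c_j/a_j\quad(\tau_j>t_+).
$$
Let $z=(\xi,\eta)$ collect the remaining coordinates of $x$ and $y$, and write $u=U(z)$. No coordinate of a regularized player is eliminated, so $R$ is the same function of $z$. The critical equations become $C_0z+c_0=0$, with $\|C_0\|\le1$.

For $\ell\in\mathbb R^r$, put
$$
F_i=J\nabla(\Phi_i\circ U),\qquad F=\frac1N\sum_iF_i,\qquad F^\ell(z)=F(z)+JC_0^\top\ell .
$$
Define $\lambda(z,\ell)\in\mathbb R^q$ to equal $\ell$ on the critical indices. On the other indices, set
$$
\lambda_j=-\partial_{y_j}\Phi(U(z))/b_j\quad(\tau_j<t_-),\qquad \lambda_j=-\partial_{x_j}\Phi(U(z))/a_j\quad(\tau_j>t_+). \tag{2.3}
$$

**Proposition 2.5.**

(i) Each $\Phi_i\circ U$ is $\gamma$-strongly convex in $\xi$ and $\gamma$-strongly concave in $\eta$. Each $F_i$ is $2$-Lipschitz.

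(ii) For all $z$ and $\ell$,
$$\operatorname{res}(U(z),\lambda(z,\ell))=\operatorname{dist}(0,F^\ell(z)+\partial R(z))+\|C_0z+c_0\|.$$
Every KKT point has the form $(U(z),\lambda(z,\ell))$.

*Proof.* (i) A change $\Delta\xi$ at fixed $\eta$ produces $\|d_x\|=\|\Delta\xi\|$ and $\|d_y\|\le\bar\tau\|\Delta\xi\|$. Lemma 2.4 gives
$$\langle p,d\rangle\ge(t-\bar\tau^2/t)\|\Delta\xi\|^2\ge\gamma\|\Delta\xi\|^2 .$$
Its upper bound treats $\eta$ in the same way. The linear part of $U$ has orthogonal columns of squared norm at most $2$, which gives the Lipschitz constant.

(ii) Formula (2.3) is exactly stationarity in the eliminated coordinates, so it holds at every KKT point. If $y_j$ is eliminated, then
$$\partial_{\xi_j}(\Phi\circ U)=\partial_{x_j}\Phi-\tau_j\partial_{y_j}\Phi=\partial_{x_j}\Phi+a_j\lambda_j .$$
The case of an eliminated $x_j$ is symmetric. The other coordinates are unchanged, and $U(z)$ satisfies the noncritical equations. ∎

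### 2.3. Algorithm framework

When $r=0$, no constraint remains, and every component is still strongly-convex-strongly-concave. Any method for such unconstrained problems now applies. We use the method of [1].

> **Algorithm 2.1** (index zero). Set $p=1/N$, $\alpha=\sqrt p/4$ and $z^0=\tilde z^0=0$. For $k=0,1,\dots$:
>
> 1. Compute $\hat z^k=\operatorname{prox}_{\alpha R}\big((1-p)z^k+p\tilde z^k-\alpha F(\tilde z^k)\big)$.
> 2. Draw $i$ uniformly, and set $z^{k+1}=\hat z^k-\alpha\big(F_i(\hat z^k)-F_i(\tilde z^k)\big)$.
> 3. With probability $p$, set $\tilde z^{k+1}=z^{k+1}$. Otherwise set $\tilde z^{k+1}=\tilde z^k$.
>
> The current estimate is $u^k=U(\tilde z^k)$, with $\lambda^k$ given by (2.3) at $\tilde z^k$.

## 3. A Search Method for the Critical Multipliers

In this section and in Theorem 4.2, implied constants depend only on $r$ and $\gamma$.

Let $z(\ell)$ be the zero of $F^\ell+\partial R$, and let $G(\ell)=C_0z(\ell)+c_0$. By strong monotonicity, both maps are $\gamma^{-1}$-Lipschitz.

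Under Assumption 2.3, let $(z^*,\ell^*)$ correspond to the given KKT point. Then $z(\ell^*)=z^*$ and $G(\ell^*)=0$. For $\lambda=\lambda(z(\ell),\ell)$, Proposition 2.5(ii) and its proof give $u(\lambda)=U(z(\ell))$. Thus (2.2) implies
$$
\|\ell-\ell^*\|\le K\|G(\ell)\|. \tag{3.1}
$$

With $\alpha=\gamma/4$, the map
$$S_\ell(z)=\operatorname{prox}_{\alpha R}(z-\alpha F^\ell(z))$$
is a contraction with factor $\sqrt{1-\gamma^2/4}$ and fixed point $z(\ell)$.

**Lemma 3.1.** There is $M_0\ge1$, depending only on $\gamma$, with the following property. If $\|z-z(\ell)\|\le\delta$ and $\|G(\ell)\|\le\delta$, then $z^+=S_\ell(z)$ gives an $M_0\delta$-KKT point $(U(z^+),\lambda(z^+,\ell))$.

*Proof.* We have $\|z^+-z(\ell)\|\le\delta$. Hence $\|z^+-z\|\le2\delta$ and $\|C_0z^++c_0\|\le2\delta$. The vector
$$(z-z^+)/\alpha+F(z^+)-F(z)$$
belongs to $F^\ell(z^+)+\partial R(z^+)$ and has norm $O(\delta)$. Apply Proposition 2.5(ii). ∎

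Now let $r\ge1$. Call a state $(\ell,z,D)$ *valid* if $\|\ell-\ell^*\|\le D$ and $\|z-z^*\|\le2D/\gamma$.

Given a valid state, a center $\ell'$ with $\|\ell'-\ell\|\le2D$, and numbers $\Delta\ge\delta>0$, define $\operatorname{Scan}(\ell',\Delta,\delta)$ as follows.

1. Cover $\ell'+[-\Delta,\Delta]^r$ by a cubic grid of mesh $\gamma\delta/\sqrt r$. Traverse it so that consecutive points are neighbors.
2. At each grid point $\hat\ell$, iterate $S_{\hat\ell}$ often enough to guarantee $\|\hat z-z(\hat\ell)\|\le\delta/4$. Start from the previous approximation, or from $z$ at the first grid point.
3. *Accept* the first pair $(\hat\ell,\hat z)$ with $\|C_0\hat z+c_0\|\le3\delta/4$, if there is one.

**Lemma 3.2.** A scan uses $O\big((\Delta/\delta)^r+\log(1+D/\delta)\big)$ gradients of $\Phi$. Moreover:

(i) If $\|\ell'-\ell^*\|\le\Delta$, the scan accepts a pair.

(ii) An accepted pair satisfies $\|G(\hat\ell)\|\le\delta$. If $K<\infty$, the state $(\hat\ell,\hat z,K\delta)$ is valid.

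*Proof.* The starting error is $O(D+\Delta)$ at the first grid point and $O(\delta)$ at each later one. This gives the cost.

In case (i), some grid point is within $\gamma\delta/2$ of $\ell^*$. There $\|G\|\le\delta/2$, so the acceptance test is passed.

For (ii), the triangle inequality gives $\|G(\hat\ell)\|\le\delta$. Then (3.1) gives $\|\hat\ell-\ell^*\|\le K\delta$, and
$$\|\hat z-z^*\|\le\delta/4+K\delta/\gamma\le2K\delta/\gamma. \qquad ∎$$

Scanning the whole region would cost order $K^r$ for each halving of $D$. Scanning random blocks, and refining only those that pass a coarse test, saves a factor $\log K$.

> **Algorithm 3.1** (positive index). Set $\varepsilon'=\varepsilon/M_0$, $H=K^{1/3}$ and $(\ell,z,D)=(0,0,1)$. While $D>K\varepsilon'$:
>
> 1. Draw $\ell'$ uniformly from the ball $B(\ell,2D)$, and set $\Delta=HD/K$.
> 2. Run $\operatorname{Scan}(\ell',\Delta,D/(2K))$.
> 3. If it accepts, also run $\operatorname{Scan}(\ell',\Delta,D/(HK))$. Replace the state by $(\hat\ell,\hat z,K\delta)$, using the last scan that accepted and its tolerance $\delta$.
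>
> Finally, run $\operatorname{Scan}(\ell,\max\{D,\varepsilon'\},\varepsilon')$ and apply Lemma 3.1 to the accepted pair.

For $K=\infty$, the loop is skipped.

## 4. Convergence Analysis

**Theorem 4.1.** Suppose that (A1)–(A3) hold and $r=0$. Then there is exactly one KKT point, and Algorithm 2.1 satisfies
$$
\mathbb E\|(u^k,\lambda^k)-(u^*,\lambda^*)\|^2\le12(1-\theta)^k\|u^*\|^2,\qquad \theta=\frac18\min\Big\{\frac3N,\frac\gamma{\sqrt N}\Big\}.
$$
The right side falls below $\varepsilon^2\|u^*\|^2$ after $O((N+\sqrt N/\gamma)\log(1/\varepsilon))$ expected component gradients, with an absolute constant for $\varepsilon\le1/2$. If all $\tau_j<t_-$, then $u^*$ is the global solution of (1.1).

*Proof.* By Proposition 2.5, KKT points correspond to zeros of $F+\partial R$. There is exactly one such zero $z^*$.

Fix an iteration, omit its index, and let $\bar z=(1-p)z+p\tilde z$. Step 1 gives
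$$\bar z-\hat z+\alpha(F(\hat z)-F(\tilde z))\in\alpha(F+\partial R)(\hat z).$$
The inner product of this vector with $\hat z-z^*$ is at least $\alpha\gamma\|\hat z-z^*\|^2$. Expanding Step 2 and using $4\alpha^2=p/4$, we obtain
$$
\mathbb E\|z^+-z^*\|^2\le(1-2\alpha\gamma)\|\hat z-z^*\|^2+2\langle\bar z-\hat z,\hat z-z^*\rangle+\tfrac p4\|\hat z-\tilde z\|^2 .
$$
For $v=z$ and $v=\tilde z$, use the identity
$$\|\hat z-z^*\|^2+2\langle v-\hat z,\hat z-z^*\rangle=\|v-z^*\|^2-\|v-\hat z\|^2 .$$
With $V=(1-p)\|z-z^*\|^2+\|\tilde z-z^*\|^2$, Step 3 then yields
$$
\mathbb EV^+\le V-(1-p)\|z-\hat z\|^2-\tfrac{3p}4\|\tilde z-\hat z\|^2-2\alpha\gamma\|\hat z-z^*\|^2 .
$$
On the other hand,
$$V\le2(1-p)\|z-\hat z\|^2+2\|\tilde z-\hat z\|^2+4\|\hat z-z^*\|^2 .$$
Therefore $\mathbb EV^+\le(1-\theta)V$. Initially, $V\le2\|z^*\|^2\le2\|u^*\|^2$.

The denominators in (2.3) are at least $1/\sqrt2$. Hence
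$$\|\lambda^k-\lambda^*\|^2\le2\|u^k-u^*\|^2\le4\|\tilde z^k-z^*\|^2 ,$$
which proves the estimate. After the initial full gradient, an iteration uses at most three component gradients in expectation.

If all $\tau_j<t_-$, then $\xi=x$, and $\eta$ parametrizes the feasible $y$ for each $x$. The reduced saddle problem is then (1.1) itself. ∎

**Theorem 4.2.** Suppose that (A1)–(A3) and Assumption 2.3 hold, that $r\ge1$, and that $\bar K:=\min\{K,1/\varepsilon\}\ge8$. Algorithm 3.1 returns an $\varepsilon$-KKT point. Its expected number of evaluations of $\nabla\Phi$ is
$$O\Big(\bar K^{\,r}\,\frac{\log(1/\varepsilon)}{\log\bar K}\Big).$$

*Proof.* The initial state is valid, and Lemma 3.2 preserves validity. The final scan therefore accepts, and Lemma 3.1 gives the required accuracy. That scan costs $O(\bar K^r)$.

If the loop is entered, then $K<1/\varepsilon'$, so $\bar K\le K\le M_0\bar K$. Call a trial *successful* if $\|\ell'-\ell^*\|\le\Delta$. Since $\Delta\le D$, each trial is successful with conditional probability $(H/(2K))^r$.

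In a successful trial both scans accept, and $D$ is divided by $H\ge2$. Since $D$ never increases, the expected number of trials is at most
$$(2K/H)^r\big(1+\log_H(1/\varepsilon')\big).$$
Each coarse scan costs $O(H^r+\log K)=O(H^r)$. Their total expected cost is $O(K^r\log(1/\varepsilon')/\log K)$.

After each fine scan, $D$ is at least halved. Hence there are $O(\log(1/\varepsilon'))$ fine scans. Each costs $O(H^{2r})=O(K^r/\log K)$. Adding the costs proves the theorem. ∎

## 5. Lower Complexity Bounds

### 5.1. The oracle and an embedding

An algorithm knows $A,B,c,\kappa,K,\varphi,\psi$. In one *query*, it chooses a maximal monotone operator $\mathcal T$ and receives the solution $u$ of
$$0\in J\nabla\Phi(u)+\mathcal T(u),$$
together with $\Phi(u)$ and $\nabla\Phi(u)$. The normal cone of a point gives an ordinary gradient query. Other choices give exact implicit proximal steps, for one player or both, with any step size.

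Let $\mathcal Q(\varepsilon,K)$ be the least number of queries with which a randomized algorithm finds an $\varepsilon$-KKT point with probability at least $1/2$, on every instance of the class that satisfies Assumption 2.3. All hard instances below have $N=1$ and $c=0$.

**Lemma 5.1.** Fix a class with $r\ge1$, and fix $\Lambda\ge1$. There are a quadratic $Q$, regularizers, linear maps $P,W$, and constants $\omega>0$ and $\Gamma\ge\max\{1,\|W\|\}$ with the following properties. For every $e:\mathbb R^r\to\mathbb R$ with $\Lambda$-Lipschitz gradient:

(i) The objective $\Phi(u)=Q(u)+\omega e(Pu)$ gives an instance of the class.

(ii) For all $(u,\lambda)$, we have $\|\nabla e(Pu)\|\le\Gamma\operatorname{res}(u,\lambda)$.

(iii) If $\nabla e(s^*)=0$, then $Ws^*$ is a KKT point. If also $\|s-s^*\|\le K'\|\nabla e(s)\|$ for all $s$, then
$$\|(u,\lambda)-Ws^*\|\le(\Gamma+\Gamma^2K')\operatorname{res}(u,\lambda).$$
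In particular, (2.2) holds with constant $\Gamma+\Gamma^2K'$.

*Proof.* The inequalities $t<\tau_j<1/t$ are equivalent to $2a_jb_j>\mu$. Choose $\nu\in(\mu,1)$ such that $2\nu a_jb_j>\mu$ for all such $j$. On each of these coordinate pairs, let $Q$ equal
$$\nu(a_jx_j+b_jy_j)(b_jx_j-a_jy_j).$$
This block has Hessian norm $\nu$ and diagonal Hessian entries $\pm2\nu a_jb_j$. On all other coordinates, let $Q$ equal $\frac\nu2(\|x\|^2-\|y\|^2)$.

Start with zero regularizers, and treat the other critical equations as follows.

- If $\tau_j\ge1/t$, then $\varphi$ is allowed. Add $\frac\nu2(\tau_j^2-1)x_j^2$ to it.
- If $\tau_j\le t$, then $\psi$ is allowed. Add $\frac\nu2(\tau_j^{-2}-1)y_j^2$ to it.

Let $Pu=(b_jx_j-a_jy_j)_{j\text{ critical}}$, so that $PP^\top=I$. The quadratic $Q$ satisfies the bounds in (A1) strictly. Thus (i) holds for small $\omega$.

Let $M$ be the Hessian of $\varphi+Q-\psi$. A basis of $\ker C$ consists of the free coordinate vectors and the vectors $(b_j,-a_j)$ with $a_jb_j>0$. The quadratic form of $M$ is diagonal in this basis. It vanishes on the critical vectors by construction. It is nonzero on the others, because $\tau_j=1$ is always critical.

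Consequently, the symmetric matrix
$$\mathcal M=\begin{pmatrix}M&C^\top\\C&0\end{pmatrix}$$
has kernel equal to the range of the injective map $Ws=(P^\top s,-CMP^\top s)$.

For $w=(u,\lambda)$, the KKT map is
$$\Psi(w)=\mathcal Mw+\omega\,(P^\top\nabla e(Pu),0).$$
It satisfies $\|\Psi(w)\|\le\operatorname{res}(w)$ and $W^\top\Psi(w)=\omega\nabla e(Pu)$. This proves (ii), and also gives $\|\mathcal Mw\|\le(1+\|W\|)\operatorname{res}(w)$.

The linear map $w\mapsto w-WPu$ vanishes on $\ker\mathcal M$. After enlarging $\Gamma$, we therefore have $\|w-WPu\|\le\Gamma\operatorname{res}(w)$. Finally, $\Psi(Ws^*)=0$ and
$$\|WPu-Ws^*\|\le\Gamma K'\|\nabla e(Pu)\|\le\Gamma^2K'\operatorname{res}(w).$$
This proves (iii). ∎

### 5.2. The exact complexity for positive index

**Theorem 5.2.** Fix a class satisfying (A1)–(A3) with $r\ge1$. There is $K_0$ such that, whenever $\bar K=\min\{K,1/\varepsilon\}\ge K_0$,
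$$
\mathcal Q(\varepsilon,K)=\Theta\Big(\bar K^{\,r}\,\frac{\log(1/\varepsilon)}{\log\bar K}\Big).
$$
The constants depend only on the class. In particular, $\mathcal Q(\varepsilon,\infty)=\Theta(\varepsilon^{-r})$.

*Proof.* The upper bound follows from Theorem 4.2 and Markov's inequality. We prove the lower bound.

*Construction.* Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Put $\chi(s)=s_1\vartheta(\|s\|)$. Then $\partial_1\chi\ge0$, and $\|\nabla^2\chi\|\le\Lambda$ for an absolute constant $\Lambda\ge1$. Take $\Gamma$ from Lemma 5.1, and set
$$\sigma=3\Gamma^2/\bar K,\qquad \rho_k=\sigma^k/\Gamma\quad(k\in\mathbb Z).$$
With $K_0=1536\Gamma^2$, we have $\sigma\le1/512$.

We choose nested closed balls $B_k=B(p_k,\rho_k)$, with $p_k=0$ for $k\le0$. By a volume argument, $B(p_k,\rho_k/2)$ contains $n_\sigma\ge(8\sigma)^{-r}\ge64$ disjoint closed balls of radius $\rho_{k+1}$. Use the same packing pattern at every level. For $k\ge0$, choose $B_{k+1}$ uniformly among these candidates, independently of the earlier choices.

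Let $s^*$ be the common point of the balls, and define
$$
e(s)=\sum_{k\in\mathbb Z}\Big[\rho_k^2\,\chi\Big(\frac{s-p_k}{\rho_k}\Big)+\rho_k(p_k)_1\Big].
$$
The $k$th term equals $\rho_ks_1$ outside $B_k$. It is constant on $B(p_k,\rho_k/2)$, and zero there if $k\le0$. Its gradient is $O(\rho_k)$. Thus the series and its gradient converge locally uniformly. At each point at most one term has a nonzero Hessian, so $\nabla e$ is $\Lambda$-Lipschitz. Also $\nabla e(s^*)=0$.

Each $s\ne s^*$ lies in some $B_{k-1}\setminus B_k$. Every term is nondecreasing in $s_1$, so
$$
\|\nabla e(s)\|\ge\rho_k\ge\tfrac\sigma2\|s-s^*\|. \tag{5.1}
$$
We have $\|Ws^*\|\le1$ and $\Gamma+2\Gamma^2/\sigma\le\bar K\le K$. By Lemma 5.1(iii), Assumption 2.3 holds.

Let $k_*=\lfloor\log(1/\varepsilon)/\log\bar K\rfloor\ge1$. Then $\rho_{k_*}\ge3\Gamma\varepsilon$. By (5.1) and Lemma 5.1(ii), every $\varepsilon$-KKT point has $Pu\in B_{k_*}$.

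*Information.* Obtain $e_k$ from $e$ by replacing each term of index $l>k$ by $\rho_ls_1$. This function depends only on $p_1,\dots,p_k$, has a $\Lambda$-Lipschitz gradient, and agrees with $e$ outside $B_{k+1}$.

Consider an algorithm with $T$ queries, and treat its output as one more gradient query. We answer in stages, beginning with stage $0$. In stage $k$, a *test* computes the answer $\bar u$ to the current query using $e_k$.

- If $P\bar u\notin B_{k+1}$, uniqueness shows that this is also the answer for $e$. We return it.
- Otherwise, stage $k$ ends, and we repeat the query in stage $k+1$.

We stop on reaching stage $k_*$. There are at most $T+1+k_*$ tests. A correct output forces all of the stages $0,\dots,k_*-1$ to end.

Condition on the algorithm's random bits and on the history before a stage. Until that stage ends, its tests follow a fixed sequence, and each test meets at most one candidate ball. Hence the stage ends within $n_\sigma/8$ tests with probability at most $1/8$.

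By Markov's inequality, the probability that at least $k_*/2$ stages end this quickly is at most $1/4$. If the algorithm succeeds with probability at least $1/2$, it follows that
$$T+1+k_*\ge k_*n_\sigma/16 .$$
Since $n_\sigma\ge64$, we obtain $T\ge k_*n_\sigma/32$, which is the claimed bound. ∎

**Corollary 5.3.** For a class satisfying (A1)–(A3), the following are equivalent:

(i) $r=0$;

(ii) every instance has exactly one KKT point;

(iii) $\mathcal Q(\varepsilon,\infty)=O(\log(1/\varepsilon))$.

*Proof.* Let $r=0$. Theorem 4.1 gives (ii). Iterating the contraction $S_\ell$ and applying Lemma 3.1 gives (iii).

Let $r\ge1$. Taking $e=0$ in Lemma 5.1 gives infinitely many KKT points, and Theorem 5.2 excludes (iii). ∎

### 5.3. Nondegenerate KKT points and global solutions

The KKT point constructed for Theorem 5.2 can disappear under a small perturbation. The next result shows that exponential dependence on the index occurs without this instability.

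**Theorem 5.4.** Fix $\kappa>1$ and $\tau\in(t,1/t)$. Consider the equations $\tau x+y=0$, with $x,y\in\mathbb R^q$, $q\ge3$ and no regularizers. There are $K_1<\infty$ and $\varepsilon_1>0$, independent of $q$, such that
$$\mathcal Q(\varepsilon_1,K_1)\ge\tfrac12\exp\big((q-1)/32\big)-1 .$$
This holds even for $C^\infty$ instances whose unique KKT point has a nonsingular KKT Jacobian.

*Proof.* Here $r=q$. The matrices in Lemma 5.1 are direct sums of identical blocks, so $\omega$ and $\Gamma$ can be chosen independently of $q$.

Choose smooth functions $a,\beta$, with $a$ nonincreasing, such that
$$
(a(\theta),\beta(\theta))=\begin{cases}(\frac14,\,0),&\theta\le\frac14,\\[2pt](\frac12-\theta,\,1),&\theta\ge\frac38.\end{cases}
$$
Let $\delta=1/(8\max|\beta'|)$. For $s=(s_1,s')$ and a unit vector $v\in\mathbb R^{q-1}$, put
$$\rho=\sqrt{1+\|s\|^2},\qquad \theta=\langle v,s'\rangle/\rho,\qquad s_\perp=s'-\langle v,s'\rangle v,$$
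and define
$$e_v(s)=s_1\rho\,a(\theta)+\tfrac\delta2\beta(\theta)\|s_\perp\|^2,\qquad s^*=(0,v/\sqrt3).$$
We have $\|\nabla\rho\|\le1$, $\|\nabla^2\rho\|\le1/\rho$, $\|\nabla\theta\|=O(1/\rho)$ and $\|\nabla^2\theta\|=O(1/\rho^2)$, with absolute constants. The product rule bounds $\|\nabla^2e_v\|$ by an absolute constant.

Write $g=\|\nabla e_v(s)\|$. If $\theta\le3/8$, then $a\ge1/8$ and $\theta a'\le0$, so
$$
\partial_1e_v=\rho a+\frac{s_1^2}\rho(a-\theta a')-\frac{\delta\beta'\theta s_1}{2\rho^2}\|s_\perp\|^2\ge\frac\rho{16}.
$$
Hence $\|s-s^*\|\le2\rho\le32g$.

If $\theta\ge3/8$, the gradient components along $s_1$, along $v$, and orthogonal to both are
$$
\frac\rho2-\langle v,s'\rangle+\frac{s_1^2}{2\rho},\qquad s_1\Big(\frac\theta2-1\Big),\qquad \Big(\delta+\frac{s_1}{2\rho}\Big)s_\perp .
$$
They vanish at $s^*$. In general, they give
$$|s_1|\le2g,\qquad \delta\|s_\perp\|\le2g,\qquad |\rho/2-\langle v,s'\rangle|\le2g .$$
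Since $\rho$ is $1$-Lipschitz and $\rho(s^*)=2/\sqrt3$, we obtain
$$\|s-s^*\|\le(4+2/\delta)g+\tfrac12\|s-s^*\|.$$

Thus Lemma 5.1(iii) applies with an absolute $K'$. Its error bound gives $K_1$ and uniqueness. Since $\Psi$ is smooth, it also gives nonsingularity of the KKT Jacobian.

On $\{\theta<1/4\}$, the function $e_v$ equals $\bar e=s_1\rho/4$, and $\|\nabla\bar e\|\ge1/4$. Take $\varepsilon_1=1/(8\Gamma)$ and run the algorithm on $\bar e$. Its $T$ answers and its output give $T+1$ points $Pu$ that are independent of $v$.

For uniform $v$ on the unit sphere of $\mathbb R^d$ and a fixed unit vector $v_0$, we have $\mathbb P(\langle v,v_0\rangle\ge1/4)\le\exp(-d/32)$ [2, Lemma 2.2]. Therefore, except with probability $(T+1)\exp(-(q-1)/32)$, all these points have $\theta<1/4$. In that event the run on $e_v$ is identical, and it fails by Lemma 5.1(ii). ∎

Let $\mathcal V(x)$ denote the value of the inner maximization in (1.1).

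**Proposition 5.5.** Suppose that (A1)–(A3) hold, $\varphi$ is allowed and $\psi$ is absent.

(i) If $AA^\top\prec t^2BB^\top$, Algorithm 2.1 converges linearly in expectation to the global solution of (1.1).

(ii) Otherwise, finding $x$ with $\mathcal V(x)\le\min\mathcal V+\varepsilon$ with probability at least $1/2$ requires $\Omega(\varepsilon^{-r/2})$ queries, where $r\ge1$. This holds even when a solution lies in the unit ball.

*Proof.* The matrix inequality says that all $\tau_j<t$, which here is equivalent to $r=0$. Thus (i) follows from Theorem 4.1.

For (ii), (A3) gives $b_j>0$ for all $j$. In the instances of Lemma 5.1, $\mathcal V(x)$ equals $\omega e\big((x_j/b_j)_{j\text{ critical}}\big)$ plus a positive definite form in the other coordinates. Take
$$e(s)=\rho^2\big(\vartheta(\|s-p\|/\rho)-1\big),\qquad \rho^2=2\varepsilon/\omega .$$
Its Hessian is bounded by an absolute constant. Choose $B(p,\rho)$ uniformly among $\Omega(\rho^{-r})$ disjoint closed balls in $B(0,1/\Gamma)$.

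An $\varepsilon$-optimal point identifies the chosen ball. Until that ball is met, all answers are those for $e=0$. Each query meets at most one candidate, which proves the bound. ∎

### 5.4. The rate below the threshold

**Theorem 5.6.** Let $\kappa>1$ and $0\le\bar\tau<t$, and put
$$\varrho=\frac{(1-t)(1+\bar\tau)}{(1+t)(1-\bar\tau)} .$$
For every $k$, there is a class without regularizers, with $r=0$ and this value of $\bar\tau$, that has the following property. For every deterministic algorithm making $k$ gradient queries, some instance has $u^*\ne0$ and forces the output $u$ to satisfy
$$\|u-u^*\|\ge\tfrac12\varrho^k\|u^*\|.$$
If $\kappa\ge2$, then $\varrho\ge\exp(-3\gamma)$.

*Proof.* Write $\tau=\bar\tau$. Let $x=(x_1,x_2)$ and $y=(y_1,y_2)$ have blocks in $\mathbb R^d$, and impose
$$y_1=\tau x_1,\qquad x_2=\tau y_2 .$$
The generalized singular values are $\tau$ and $1/\tau$.

For orthonormal vectors $v_1,\dots,v_T\in\mathbb R^d$, define
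$$Z=\sum_{l<T}v_{l+1}v_l^\top,\qquad Z_\pm=\tfrac12(Z^\top\pm Z),\qquad \beta=\sqrt{1-\mu^2},$$
and
$$
\Phi=\frac\mu2(\|x\|^2-\|y\|^2)+\beta\,x^\top\begin{pmatrix}-Z_+&Z_-\\-Z_-&Z_+\end{pmatrix}y-\langle v_1,x_1-y_2\rangle .
$$
After a sign change in its first block column, the block matrix is orthogonally similar to $\operatorname{diag}(Z^\top,Z)$. Its norm is therefore at most one. Hence $\|\nabla^2\Phi\|^2\le\mu^2+\beta^2=1$, and (A1) holds.

Substituting the equations and differentiating shows that the KKT point has $x_1=y_2=\zeta$, where
$$
\Big[\mu(1-\tau^2)I+\frac\beta2(1-\tau)^2Z^\top-\frac\beta2(1+\tau)^2Z\Big]\zeta=v_1 .
$$
The solution $\zeta$ is nonzero and lies in the span of the $v_l$.

Put $\pi_0=(1-t)/(1+t)=(1-\mu)/\beta$. Rows $2,\dots,T$ form a recurrence with characteristic roots $\varrho$ and $-\varrho/\pi_0^2$, and with boundary condition $\zeta_{T+1}=0$. Thus $\zeta_l=\langle v_l,\zeta\rangle$ is proportional to
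$$\varrho^l\big(1-(-\pi_0^2)^{T+1-l}\big).$$
By dominated convergence, $(\sum_{l>k}\zeta_l^2)^{1/2}/\|\zeta\|\to\varrho^k$ as $T\to\infty$. Fix $T$ so that this ratio is at least $\varrho^k/2$, and take $d=T+4(k+1)$.

After query $j$, choose $v_j$ orthogonal to the earlier $v_l$ and to all blocks of the first $j$ queries. Later vectors will also be orthogonal to these blocks. The answer to query $j$ therefore depends only on $v_1,\dots,v_j$, so the choices are consistent.

Finally, choose $v_{k+1},\dots,v_T$ orthogonal to all query blocks and to the output blocks. Every block of $u^*$ is a multiple of $\zeta$, so the error bound follows.

For $\kappa\ge2$, we have $t<1/3$, and
$$\varrho^{-1}=1+\frac{2\gamma}{(1-t)(1+\tau)}\le1+3\gamma. \qquad ∎$$

**Remark 5.7.** Theorem 5.6 matches Theorem 4.1 for $N=1$. It does not address the factor $\sqrt N$ or randomized algorithms. The endpoint cases excluded by (A3) are not classified here.

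## References

[1] A. Alacaoglu and Y. Malitsky, *Stochastic variance reduction for variational inequality methods*, Conference on Learning Theory, 2022.

[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997.

[3] Y.-H. Dai, J. Wang and L. Zhang, *Optimality conditions and numerical algorithms for a class of linearly constrained minimax optimization problems*, SIAM J. Optim. 34 (2024).

[4] A. Ibrahim, W. Azizian, G. Gidel and I. Mitliagkas, *Linear lower bounds and conditioning of differentiable games*, International Conference on Machine Learning, 2020.

[5] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[6] C. C. Paige and M. A. Saunders, *Towards a generalized singular value decomposition*, SIAM J. Numer. Anal. 18 (1981).

[7] K. Sikorski, *Optimal solution of nonlinear equations satisfying a Lipschitz condition*, Numer. Math. 43 (1984).

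[8] H. Su, L. Zhang and J. Zhao, *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, arXiv:2609.06946, 2026.

[9] I. Tsaknakis, M. Hong and S. Zhang, *Minimax problems with coupled linear constraints: computational complexity and duality*, SIAM J. Optim. 33 (2023).

[10] S. A. Vavasis, *Approximation algorithms for indefinite quadratic programming*, Math. Program. 57 (1992).

[11] J. Zhang, M. Hong and S. Zhang, *On lower iteration complexity bounds for the convex concave saddle point problems*, Math. Program. 194 (2022).

[12] K. Zhu, J. Wang and Y.-H. Dai, *A stochastic implicit proximal point algorithm for solving linearly constrained stochastic minimax problems*, arXiv:2605.23488, 2026.
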